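# Tyler's M-Estimator under Missingness at Random: A Dimension-Free Bias Bound and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

M-estimators of scatter are in general inconsistent when data are missing at random (MAR) rather than completely at random. We show that for Tyler's weight function this defect fades as the number $m$ of variables grows. For every elliptical distribution and every MAR mechanism, the standardized Tyler score obeys a Hanson–Wright inequality with universal constants.

Suppose that the location is known, the shape matrix has condition number at most $\kappa$, and each variable is missing in a small fraction, depending only on $\kappa$, of the $n$ records. Then every stationary point of Tyler's likelihood under this condition-number constraint has squared Frobenius error per variable of order at most $m/n+1/m$. The rate is minimax optimal for $n\ge m$, and every other power M-estimator keeps a bias as $m\to\infty$. Neither moments nor complete records are needed. The location can be estimated jointly under an inverse-moment condition.

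More generally, in the same setting, any Frobenius rate attainable from complete Gaussian data over any class of such shapes remains attainable up to an additive $1/m$. Under a positivity condition this holds at any missing rate, with $(\log m)/m$ in place of $1/m$.

**Keywords:** Dependent data; Elliptical distribution; High-dimensional data; M-estimation; Minimax rate; Missing at random; Scatter.

## 1. Motivation

Many data sets combine a large number of variables with heavy tails, serial dependence and gaps. Frahm et al. (2018) develop M-estimation for such data and arrive at a dilemma. A likelihood estimator may ignore a mechanism that is missing at random (MAR; Rubin, 1976), but its distributional family must be correct. An M-estimator needs no such family, but in general it requires the data to be missing completely at random (MCAR). Their simulations exhibit the resulting bias in five dimensions. Their motivating applications, however, are high-dimensional.

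We determine the price of MAR as a function of the dimension. Our starting point is that the bias of Tyler's score is bounded by a universal constant, whatever the dimension, the shape, the radial distribution and the mechanism. For well-conditioned shapes and a small constant missing rate, it follows that an unknown MAR mechanism and an unknown radial distribution together add only $1/m$ to the squared error per variable. This term cannot be avoided. Among the power weight functions of Frahm et al. (2018), only Tyler's has a vanishing error. In particular, the Gaussian likelihood does not.

Tyler's (1987) estimator was extended to incomplete data by Frahm and Jaekel (2010). Hippert-Ferrer et al. (2022) compute it by an EM algorithm with one scale parameter per record. Finite-sample guarantees for complete data are due to Franks and Moitra (2020) and Lau and Ramachandran (2025).

High-dimensional covariance estimation with missing values has mostly been studied under MCAR and light tails (Loh and Wainwright, 2012, Lounici, 2014, Cai and Zhang, 2016), as has the Hanson–Wright inequality (Zhou, 2019). Ma et al. (2024) and Verchand et al. (2026) allow nonignorable contamination, at the price of a bias or of very slow rates. Under non-monotone MAR, Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) obtain nonparametric rates in fixed dimension. We know of no earlier high-dimensional guarantee for a robust scatter estimator under general MAR.

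The intuition is that of incidental parameters (Neyman and Scott, 1948, Hahn and Newey, 2004): a long record nearly reveals its own scale. The difficulty is that the mechanism may choose among $2^m$ patterns after looking at the data. Our treatment of stationary points is in the spirit of Loh and Wainwright (2015), and the net estimator of Section 4.3 follows Le Cam (1973) and Birgé (1983).

## 2. Notation and Definitions

The sample consists of $n$ records
$$X_i=\mu+V_i\Lambda U_i\in\mathbb R^m,\qquad m\ge2,$$
where $V_i>0$, $U_i$ is uniform on the unit sphere and $\Lambda=\Sigma^{1/2}$. A *shape matrix* is a positive definite matrix with trace $m$, and we take $\Sigma$ to be one.

The response $R_i\subseteq\{1,\dots,m\}$ is the set of observed variables. We put $d_i=|R_i|$ and $q_i=m-d_i$. For a set $r$ with complement $\bar r$, the corresponding subvector and principal submatrix are $x_r$ and $A_r$, and $A_r^{-1}=(A_r)^{-1}$. The inflation operator $\langle\cdot\rangle$ pads an array with zeros. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

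A *MAR mechanism* is a family of measurable functions $\pi_r\ge0$ such that
$$\sum_r\pi_r(x_r)=1\quad\text{for every }x\in\mathbb R^m. \tag{1}$$
This is "everywhere MAR" in the terminology of Seaman et al. (2013). We use (1) also outside the support of the data. Dependence between records is modeled as follows.

**MAR:** There is a filtration $(\mathcal F_i)$ such that $V_i$ and a MAR mechanism $\pi_i$ are $\mathcal F_i$-measurable, $(U_i,R_i)$ is $\mathcal F_{i+1}$-measurable, $U_i$ is independent of $\mathcal F_i$, and $\mathrm P(R_i=r\mid\mathcal F_i,U_i)=\pi_{i,r}(X_{i,r})$.

Thus scales and mechanisms may depend arbitrarily on the past, as in GARCH-type models. The mechanism may even depend on the unobserved $V_i$. Both are unknown to the statistician.

The *core* of a mechanism is the set of variables that it always reveals. We work on one of the following two events.

**RATE($\varepsilon$):** Each variable is missing in at most $\varepsilon n$ records.

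**POS($\delta$):** Each pair of variables lies in the core of at least $\delta n$ of the mechanisms $\pi_1,\dots,\pi_n$.

Neither event requires a complete record. Since $\mathcal F_i$ may contain hidden coin tosses, POS($\delta$) holds for independent records with probability at least $1-m^2e^{-\delta n/4}$ in each of these cases:

- The data are MCAR, and each pair is observed with probability at least $2\delta$.
- A record is complete with conditional probability at least $2\delta$.
- The variables are visited in order, and each is observed with probability at least $\sqrt{2\delta}$ given what has been observed so far.

For a positive definite $\Theta$ and a center $\nu$, put
$$\zeta_i(\Theta,\nu)=(X_i-\nu)_{R_i}^\top\{(\Theta^{-1})_{R_i}\}^{-1}(X_i-\nu)_{R_i},$$
$$\ell(\Theta,\nu)=\sum_{i=1}^n\big\{d_i\log\zeta_i(\Theta,\nu)+\log\det(\Theta^{-1})_{R_i}\big\},$$
where records with $\zeta_i=0$ are omitted. The criterion $\ell$ is invariant under rescaling of $\Theta$. Setting its gradient in $\Theta$ to zero gives the estimating equation of Frahm and Jaekel (2010), with Tyler's weight $d_i/\zeta_i$.

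Fix $\kappa>1$, and let $\mathcal C_\kappa$ be the convex cone of positive definite matrices with condition number at most $\kappa$. A *model of complexity* $p\ge m$ is a cone $\mathcal C\subseteq\mathcal C_\kappa$ that is covered by at most $e^p$ linear spaces of dimension at most $p$. For $\mathcal C_\kappa$ itself we may take $p=m^2$. For graphical models with at most $s$ unknown edges we may take $p=m+3s\log m$.

A *Tyler-type estimate at* $\nu$ is a minimizer of $\ell(\cdot,\nu)$ over $\mathcal C$. If $\mathcal C$ is convex, we also admit every stationary point, i.e., every point of $\mathcal C$ at which no feasible directional derivative is negative. The loss is
$$L(\Theta)=\frac1m\Big\|\frac{m\,\Theta^{-1}}{\operatorname{tr}\Theta^{-1}}-\Sigma\Big\|_F^2 .$$

The positive constants $c,C$ may change from line to line, and $a\lesssim b$ means $a\le Cb$. They are universal in Section 3. Elsewhere they depend only on $\kappa$, unless stated otherwise.

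## 3. Theory of Tyler's Score for Incomplete Data

Consider one record and drop its index. Put $z=\sqrt m\,U$ and $P=\Lambda\langle\Sigma_R^{-1}\rangle\Lambda$, which is an orthogonal projection of rank $d$. The standardized score for scatter at the true parameter is
$$S=d\,\frac{Pzz^\top P}{|Pz|^2}-P,$$
with $S=0$ if $d=0$. Its Frobenius norm is $\sqrt{d(d-1)}$. Under MCAR its mean is zero, but under MAR in general it is not.

**Theorem 1.** *For every $m$, $\Sigma$, $V$ and MAR mechanism, every symmetric $H\neq0$ and every $t>0$,*
$$\mathrm P\big(|\operatorname{tr}(HS)|\ge t\big)\le C\exp\Big(-c\min\Big\{\frac{t^2}{\|H\|_F^2},\frac t{\|H\|}\Big\}\Big).$$
*In particular, $\|\mathrm ES\|_F\le C$.*

No condition on the missing rate or on the condition number is needed here. For a regular radial distribution the bias even tends to zero.

**Theorem 2.** *Let $\log V$ have an absolutely continuous density $g$ with $J=\int|g'|<\infty$. Let the MAR mechanism be fixed, i.e., not dependent on $V$, and let it always reveal at least $m/2$ variables. Then $\|\mathrm ES\|_F\le CJ/\sqrt m$.*

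Convolution does not increase $J$. Hence $J$ is bounded in $m$ for the multivariate $t$-distribution with fixed degrees of freedom. The proof shows why Tyler's weight is special: $S$ is the exact observed-data score of the improper, scale-invariant elliptical density.

## 4. Estimation of Location and Scatter

### 4.1. Shape

**Theorem 3.** *There is $\varepsilon_0>0$, depending only on $\kappa$, with the following property. Assume MAR, let $0<\varepsilon\le\varepsilon_0$, and let $\mathcal C$ be a model of complexity $p$ that contains $\Sigma^{-1}$.*

*(i) Outside an event of probability at most $e^{-p}$ the following holds. Replace at most $\omega n$ records arbitrarily, suppose that the resulting data satisfy RATE($\varepsilon$), and put*
$$\varrho=\frac p{mn}+\frac1m+\omega .$$
*Then, for every $\nu$, every Tyler-type estimate $\hat\Theta$ at $\nu$ satisfies*
$$L(\hat\Theta)\le C\Big(\varrho+|\nu-\mu|^2\,\frac1n\sum_{i=1}^nV_i^{-2}\Big).$$

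*(ii) Let the records be i.i.d. and satisfy the assumptions of Theorem 2. Outside an event of probability at most $e^{-p}$, RATE($\varepsilon$) implies that every Tyler-type estimate at $\mu$ satisfies*
$$mL(\hat\Theta)\le C\Big(\frac pn+\frac{1+J^2}m\Big).$$

For $\mathcal C=\mathcal C_\kappa$, known $\mu$ and clean data, part (i) gives the rate $m/n+1/m$. For $n\le m^2$ this is the rate of the sample covariance matrix of complete Gaussian data. Although $\ell$ is not convex, any stationary point will do. Part (ii) bounds the unnormalized Frobenius error. For bounded $J$ it yields consistency in operator norm as $m\to\infty$ and $p/n\to0$.

The argument also covers the setting of Frahm et al. (2018), in which only the distribution of a single record is restricted.

**Corollary 1.** *Let $(X_i,R_i)$ be stationary and ergodic. Let $X_1$ be elliptical with $\Sigma\in\mathcal C_\kappa$, and let $R_1$ given $X_1$ follow a MAR mechanism under which each variable is missing with probability less than $\varepsilon_0$. Then the Tyler-type estimates at $\mu$ in $\mathcal C_\kappa$ satisfy $\limsup_{n\to\infty}L(\hat\Theta)\le C/m$ almost surely.*

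### 4.2. Location

Given $\Theta$, let $\nu(\Theta)$ be any minimizer of the convex function $\nu\mapsto\sum_i\{d_i\zeta_i(\Theta,\nu)\}^{1/2}$. This is the location step of Hettmansperger and Randles (2002), with each record weighted by $\sqrt{d_i}$. Let $V_*$ be the $\lceil n/2\rceil$th smallest of the $V_i$.

**Theorem 4.** *In the situation of Theorem 3(i), suppose that*
$$\frac1n\sum_{i=1}^n(V_*/V_i)^2\le A,\qquad\varrho\le c,\qquad\varepsilon\le c/A^4,$$
*where $A\geq1$ and $c=c(\kappa)$ is small enough. Start from any $\Theta_0\in\mathcal C$, put $\nu_k=\nu(\Theta_k)$, and let $\Theta_{k+1}$ be a Tyler-type estimate at $\nu_k$. Then, for all $k\ge\log_2m$,*
$$L(\Theta_k)\le CA\varrho,\qquad|\nu_k-\mu|^2\le C\varrho\,V_*^2 .$$
*The same bounds hold for every fixed point of this iteration.*

The ratio $A$ only limits very small scales. The upper tail of the $V_i$ is unrestricted. We do not claim that the bound for location is optimal.

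### 4.3. Arbitrary Models and Arbitrary Missing Rates

The next theorem compares our problem with the Gaussian one for any structure, whether banded, sparse, Toeplitz or otherwise. Here $\mu$ is known and the data are clean.

**Theorem 5.** *Let $\mathcal S\subset\mathcal C_\kappa$ be any set of shape matrices. Suppose that some estimator $\tilde\Sigma$, based on $n_0\geq1$ complete independent $N(0,\Sigma)$ observations, satisfies*
$$\mathrm P\big(\|\tilde\Sigma-\Sigma\|_F^2/m>\varrho_0\big)\le\tfrac12\quad\text{for all }\Sigma\in\mathcal S.$$
*Let either $\mathcal A=\mathrm{RATE}(\varepsilon_0)$ and $\lambda=1$, or $\mathcal A=\mathrm{POS}(\delta)$ and $\lambda=\log m$. Let $\mathcal N$ be a maximal subset of $\mathcal S$ whose pairwise Frobenius distances exceed $2(m\varrho_0+\lambda)^{1/2}$, and let $\hat\Theta$ minimize $\ell(\cdot,\mu)$ over the inverses of the elements of $\mathcal N$. Under MAR with $\Sigma\in\mathcal S$ and $n\ge Cn_0$,*
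$$\mathrm P\Big(\mathcal A\text{ holds and }L(\hat\Theta)>C\big(\varrho_0+\lambda/m\big)\Big)\le Ce^{-n}.$$
*In the second case $C$ depends also on $\delta$.*

Under POS($\delta$) and without any structure, we obtain $m/n+(\log m)/m$, however large the missing rate is. The net estimator is not meant for computation, and we do not know whether the logarithm is needed.

### 4.4. A Lower Bound

**Theorem 6.** *Let $0<\varepsilon\le1$ and let $\mu$ be known. For every $m$, $n$ and estimator $\hat\Theta$ there are i.i.d. records from a normal scale mixture with $\Sigma\in\mathcal C_\kappa$, and a fixed monotone MAR mechanism, such that*
$$\mathrm P\Big(\mathrm{RATE}(\varepsilon)\text{ holds and }L(\hat\Theta)\ge c\big(\min\{m/n,1\}+1/m\big)\Big)\ge\tfrac14,$$
*where $c$ depends only on $\kappa$ and $\varepsilon$.*

Hence, for fixed $\varepsilon\le\varepsilon_0$ and $n\ge m$, the minimax rate over $\mathcal C_\kappa$ is $m/n+1/m$, and Tyler's estimator attains it. Uniform consistency over all elliptical distributions and MAR mechanisms is possible if and only if both $m\to\infty$ and $n/m\to\infty$.

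## 5. The Power Weight Functions

The power weight with tail index $0\le\alpha\le1$ of Frahm et al. (2018) is
$$w_d(\zeta)=\frac{\mathrm B(d/2+1,q/2)}{\mathrm B(d/2+1-\alpha,q/2)}\Big(\frac\zeta m\Big)^{-\alpha},$$
where the ratio of beta functions equals one if $q=0$. It is the Gaussian weight for $\alpha=0$ and Tyler's weight for $\alpha=1$. For $\mu=0$ the population estimating equation reads $\Gamma(\Theta)=0$, where
$$\Gamma(\Theta)=\mathrm E\big\{w_d(\zeta)\hat X\hat X^\top+\langle\Theta_{\bar R}^{-1}\rangle-\Theta^{-1}\big\}$$
and $\hat X$ is $X_R$ completed by linear regression under $\Theta$. A point $\Theta\in\mathcal C_\kappa$ is stationary if $\operatorname{tr}\{\Gamma(\Theta)(\Theta'-\Theta)\}\ge0$ for all $\Theta'\in\mathcal C_\kappa$. This includes every solution in $\mathcal C_\kappa$.

**Proposition 1.** *Let $0\le\alpha<1$ and $0<\varepsilon<1$. Let $X=\sqrt\tau Z$, where $Z\sim N(0,I_m)$ and $\tau$ is independent of $Z$ and uniform on $\{1,4\}$. If the first $k=\lfloor m/2\rfloor$ variables have squared norm above $2k$, delete the others with probability $\varepsilon$. Then there is $c=c(\alpha,\varepsilon,\kappa)>0$ such that, for all large $m$, every stationary point has $L(\Theta)\ge c$.*

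Every tail index is valid under MCAR. Under MAR, only $\alpha=1$ is rescued by a growing dimension.

## A. Proofs

We use standard facts on nets, Gaussian quadratic forms, random sign matrices and concentration on the sphere (Vershynin, 2018).

### A.1. Proof of Theorem 1

Condition on $V$ and the mechanism. Put $P_r=\Lambda\langle\Sigma_r^{-1}\rangle\Lambda$, $Q=I-P$, $\hat z=Pz$, $\xi=|\hat z|^2$ and $\chi=m-\xi$.

The probability of the response $r$ is a function of $P_rz$. By (1), the mechanism turns *any* law of $z$ into a probability distribution of $(R,\hat z)$. So if, on some event, the densities of $P_rz$ under another law exceed the true ones by a factor of at least $K$, then the event has probability at most $1/K$.

Let $d,q\ge1$. For the uniform law on the sphere of squared radius $a$, the density of $P_rz$ is
$$c_{m,d}\,a^{1-m/2}(a-\xi)^{q/2-1},\qquad\xi<a.\tag{2}$$
For $a=m$, its ratio to the standard normal density is
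$$\gamma_q(m-\xi)/\gamma_m(m)\lesssim\sqrt{m/q}\qquad(q\ge2),\tag{3}$$
where $\gamma_j$ is the $\chi^2_j$ density (cf. Diaconis and Freedman, 1987).

**Lemma 1.** *For $k\ge1$ and $t>0$,*
$$\mathrm P\big(k\le\min(d,q)<2k,\ |\xi-d|\ge t\big)\le C\exp\{-ct^2/(k+t)\}.$$

*Proof.* We may assume that $u=t/2\ge1$. First let $q\le d$, and note that $\xi-d=q-\chi$.

If $\chi\ge q+2u$, then $u\le m/2$. The ratio of (2) at $a=m-u$ to (2) at $a=m$ is
$$\Big(1-\frac um\Big)^{1-m/2}\Big(1-\frac u\chi\Big)^{q/2-1}\ge e^{(u-1)/2}\Big(1+\frac u{q+u}\Big)^{-q/2}\ge\exp\Big(\frac{u^2}{2(q+u)}-\frac12\Big).$$
If $\chi\le q-2u$, then $q\ge2u\ge2$. Using $\log(1+x)\ge x/(1+x)$, the ratio at $a=m+u$ is at least
$$\exp\Big(-\frac u2+\Big(\frac q2-1\Big)\frac u{q-u}\Big)\ge\exp\Big(\frac{u^2}{2q}-1\Big).$$
Since $q<2k$, both events have the asserted probability.

Now let $d<q$. By (3) we may, at the cost of a constant factor, take $z$ standard normal and keep the mechanism. Comparison with $N(0,(1-2a)^{-1}I)$ gives $\mathrm E\{(1-2a)^{d/2}e^{a\xi}\}=1$. For $|a|\le1/4$ we have $(1-2a)^{d/2}\ge e^{-ad-2a^2d}$. Markov's inequality with $a=\pm t/\{8(k+t)\}$ finishes the proof. ∎

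Put $B=d\,1\{\xi<d/2\}$. Summing Lemma 1 over $k=1,2,4,\dots$ gives
$$\mathrm P(B\ge t)\le\sum_kCe^{-c\max(t,k)}\le Ce^{-c't}.\tag{4}$$
On $\{\xi<d/2\}$ we have $|\operatorname{tr}(HS)|\le2B\|H\|$, which has the required tail.

Given $(R,\hat z)$, the vector $Qz$ is uniform on the sphere of squared radius $\chi$ in the range of $Q$. Therefore
$$\mathrm E(z\mid R,\hat z)=\hat z,\qquad W:=\mathrm E(zz^\top-I\mid R,\hat z)=\hat z\hat z^\top+\chi Q/q-I,\tag{5}$$
with $Q/q=0$ if $q=0$. For $d\ge1$, rearranging gives
$$S=\frac d\xi\Big\{W+(d-\xi)\Big(\frac Pd-\frac Qq\Big)\Big\}.$$

Let $H_0$ be the traceless part of $H$, and write $z=\sqrt mZ/|Z|$ with $Z$ standard normal. Then $\operatorname{tr}(HW)$ is a conditional expectation of $z^\top H_0z=\mathrm E(Z^\top H_0Z\mid z)$. By Jensen's inequality, its moment generating function is at most that of $Z^\top H_0Z$. So it has the required tail.

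It remains to treat $|\xi-d|\,\sigma_{\min(d,q)}$, where $\sigma_k$ is the mean of the $k$ largest singular values of $H$. Indeed, $\sigma_{\min(d,q)}$ bounds both $|\operatorname{tr}(HP)|/d$ and $|\operatorname{tr}(HQ)|/q$.

Put $F=\|H\|_F$ and $a_k=\sqrt k\,\sigma_k\le F$. Hardy's inequality gives $\sum_{k=1}^m\sigma_k^2\le4F^2$. As $\sigma_k$ is nonincreasing, $\sum a_k^2\le8F^2$, where the sum runs over dyadic $k$. By Lemma 1,
$$\mathrm P\big(|\xi-d|\,\sigma_{\min(d,q)}\ge t\big)\le C\sum_{k\text{ dyadic}}e^{-cu_k},\qquad u_k=\min\{t^2/a_k^2,\ t/\sigma_k\}.$$
We may assume $t\ge F$. Then $u_k\ge F/a_k$, and also $u_k\ge u:=\min\{t^2/F^2,t/\|H\|\}$. Hence $e^{-cu_k}\lesssim e^{-cu/2}a_k^2/F^2$, and the sum is $\lesssim e^{-cu/2}$.

Integrating the tail gives $|\operatorname{tr}(H\,\mathrm ES)|\lesssim\|H\|_F$ for all symmetric $H$, which is the last assertion. ∎

### A.2. Proof of Theorem 2

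Let $y=VU$, $S^\circ=zz^\top-I$ and $\eta=\frac12\log(\xi/d)$. Under the measure $|y|^{-m}dy$, suitably normalized, $v=\log|y|$ has Lebesgue measure and $U$ is uniform.

Fix $r$ with $q\ge1$ and condition this measure on $P_ry$. The remaining part of $y$ is then spherical, and $|P_ry|^2/|y|^2\sim\mathrm{Beta}(d/2,q/2)$. So the conditional mean of $S^\circ$ is
$$d\,\frac{P_ryy^\top P_r}{|P_ry|^2}+(I-P_r)-I=S.$$
Both $\pi_r$ and $v+\eta=\log|P_ry|+\frac12\log(m/d)$ are functions of $P_ry$. Writing $\mathrm E_v$ for the expectation given $\log V=v$, we obtain
$$\int\mathrm E_v\{(S-S^\circ)g(v+\eta)\}\,dv=0.$$
Since $\mathrm ES^\circ=0$, it follows that
$$\mathrm ES=\int\mathrm E_v\big[(S-S^\circ)\{g(v)-g(v+\eta)\}\big]dv.\tag{6}$$

We claim that $\mathrm P_v(|\eta|\ge w)\le Ce^{-cw\sqrt m}$. For $w\le4$ the event implies $|\xi-d|\ge cwm$, and it suffices to sum Lemma 1 over dyadic $k\le m$. For $w>4$ only $\eta\le-w$ is possible. For fixed $r$ we have $\mathrm P(|P_rz|^2\le de^{-2w})\le e^{(1-2w)d/2}$ (Dasgupta and Gupta, 2003, Lemma 2.2). A union bound over the at most $2^m$ patterns with $d\ge m/2$ gives $e^{-mw/4}$. This proves the claim.

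Now insert
$$|g(v)-g(v+\eta)|\le\int|g'(v+w)|\,1\{|\eta|\ge|w|\}\,dw$$
into (6). Theorem 1 gives $\mathrm E_v\{\operatorname{tr}H(S-S^\circ)\}^2\lesssim\|H\|_F^2$. By the Cauchy–Schwarz inequality,
$$|\operatorname{tr}(H\,\mathrm ES)|\lesssim\|H\|_F\iint|g'(v+w)|e^{-c|w|\sqrt m}\,dv\,dw\lesssim\|H\|_FJ/\sqrt m.\qquad∎$$

### A.3. Proof of Theorem 3 and Corollary 1

Scale a candidate $\Theta\in\mathcal C_\kappa$ so that $\operatorname{tr}(\Sigma\Theta)=m$. Then $\Sigma$ and $\Theta$ have spectra in $[1/\kappa,\kappa]$. Put
$$\Delta=\Theta-\Sigma^{-1},\quad F=\|\Delta\|_F,\quad H=\Lambda\Delta\Lambda,\quad\Theta_t=\Sigma^{-1}+t\Delta\quad(0\le t\le1).$$
Note that $\operatorname{tr}H=0$ and $\|\Delta\|\le\kappa$. If $\Omega$ is the shape matrix proportional to $\Theta^{-1}$, then
$$F^2\asymp mL(\Theta)\asymp\min_\tau\|\tau\Omega-\Sigma\|_F^2.\tag{7}$$

To see this, let $A,A',M$ have bounded operator norms and $\operatorname{tr}(MA)=\operatorname{tr}(MA')=m$. Then $m|\tau-1|\lesssim\sqrt m\|\tau A'-A\|_F$, so $\|A'-A\|_F\lesssim\|\tau A'-A\|_F$ for every $\tau$. Apply this to $(\Sigma,\Omega)$ with $M=I$ and to $(\Sigma^{-1},\Theta)$ with $M=\Sigma$. Finally, inversion is bi-Lipschitz on these matrices.

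Let $h_i(t)$ be the $i$th term of $\ell(\Theta_t,\nu)$, and let $h=\sum_ih_i$. Put
$$\hat x_i=\Lambda\hat z_i,\quad e_i=\sqrt m\,(\nu-\mu)/V_i,\quad Y_i=\operatorname{tr}(HS_i),\quad K_t=t\operatorname{tr}(\Sigma\Delta\Theta_t^{-1}\Delta).$$
Then $tF^2/\kappa^2\le K_t\le\kappa^2F^2$.

**Lemma 2.** *Every record, even a replaced one, satisfies $|h_i'(t)-K_t|\lesssim m$. A clean record satisfies*
$$|h_i'(t)-K_t-Y_i|\lesssim Y_i^2/d_i+B_i+b_i+\|\Delta_{\bar R_i}\|_F^2+F^2q_i/m,$$
*where $0/0=0$ and*
$$b_i=|(\Delta\hat x_i)_{\bar R_i}|^2+|e_i|^2+|e_i^\top\Delta\hat x_i|+|e_i^\top\Sigma^{-1}\hat x_i|.$$

*Proof.* Drop the index and write $r=R$. The terms $h'(t)$ and $Y$ are $O(d)$, because they come from $d\times d$ blocks. Also $F^2\lesssim d+F^2q/m$, because $F^2\lesssim m$. This proves the first assertion, and the second if $d=0$ or $\xi<d/2$. If $\xi\ge d/2$ and the record is omitted, then $\hat x_r=e_r$ and $d\lesssim|e|^2$, so the same crude bound suffices.

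In the remaining case we use Schur complements. Up to a factor that does not depend on $t$, $\zeta(\Theta_t,\nu)$ equals
$$\xi_t=\min_v(\hat x-e+v)^\top\Theta_t(\hat x-e+v),$$
where $v$ is supported on $\bar r$. Moreover, $\det(\Theta_t^{-1})_r=\det(\Theta_t)_{\bar r}/\det\Theta_t$. Let $\hat y=\hat x-e+v$ be the minimizing vector, and put $N_t=\hat y^\top\Delta\hat y$. Then
$$h'(t)=dN_t/\xi_t-T_t,\qquad T_t=\operatorname{tr}(\Theta_t^{-1}\Delta)-\operatorname{tr}\{(\Theta_t)_{\bar r}^{-1}\Delta_{\bar r}\}.$$
With $N=\hat x^\top\Delta\hat x$ we have $T_0=\operatorname{tr}(HP)$ and $Y=dN/\xi-T_0$. The resolvent identity gives $|T_0-T_t-K_t|\lesssim\|\Delta_{\bar r}\|_F^2$. It remains to compare $\theta_t=N_t/\xi_t$ with $\theta=N/\xi$. Both are bounded.

Since $(\Sigma^{-1}\hat x)_{\bar r}=0$, we have
$$v_{\bar r}=-(\Theta_t)_{\bar r}^{-1}(t\Delta\hat x-\Theta_te)_{\bar r},\qquad|v|\lesssim|(\Delta\hat x)_{\bar r}|+|e|.\tag{8}$$
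Expanding the quadratic forms yields $|N_t-N|\lesssim b$ and $|\xi_t-\xi|\lesssim b+|N|$. Hence
$$\xi|\theta_t-\theta|=|N_t-N+\theta_t(\xi-\xi_t)|\lesssim b+|\theta_t||N|\lesssim b+|N|.$$
The last bound gives
$$|\theta_t||N|\le|\theta|\,(\xi|\theta_t-\theta|+|N|)\lesssim b+\xi\theta^2.$$
Substituting this back and using $d\le2\xi$, we get $d|\theta_t-\theta|\lesssim b+d\theta^2$.

Finally, $d\theta=Y+\operatorname{tr}(HP)$. Since $H$ is traceless,
$$\{\operatorname{tr}(HP)\}^2\le\|H\|_F^2\,\|P-(d/m)I\|_F^2\lesssim F^2dq/m.$$
Thus $d\theta^2\lesssim Y^2/d+F^2q/m$. ∎

We need an elementary bound for sums. Let $T_i\ge0$ be $\mathcal F_{i+1}$-measurable, with $\mathrm E(e^{cT_i}\mid\mathcal F_i)\le C$ and $\mathrm E(T_i\mid\mathcal F_i)\le\eta$. The Cauchy–Schwarz inequality gives
$$\mathrm E(e^{cT_i/4}\mid\mathcal F_i)\le1+c\,\mathrm E(T_ie^{cT_i/4}\mid\mathcal F_i)\le1+C'\sqrt\eta.$$
By iterated conditioning and Markov's inequality,
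$$\sum_iT_i\lesssim n\sqrt\eta+u\quad\text{with probability at least }1-e^{-u}.\tag{9}$$

**Lemma 3.** *Fix a symmetric $\Delta$ with rows $\Delta_j$, and let $0<\varepsilon\le1$ and $u\ge1$. With probability at least $1-Ce^{-u}$:*

*(a) $\sum_i|Y_i|\lesssim F\sqrt{n(n+u)}+\|\Delta\|(n+u)$;*

*(b) $\sum_{(i,j)\in\mathcal M}(\Delta_j^\top\hat x_i)^2\lesssim\varepsilon^{1/4}nF^2+u\|\Delta\|^2$ for every set $\mathcal M$ of cells with at most $\varepsilon n$ cells per variable;*

*(c) $\sum_iB_i\lesssim n+u$ and $\|\sum_i\hat x_i\hat x_i^\top\|\lesssim n+m+u$.*

*Proof.* For (a), apply (9) and Theorem 1 to $T_i=\min\{Y_i^2/F^2,|Y_i|/\|\Delta\|\}$, and use $|Y_i|\le F\sqrt{T_i}+\|\Delta\|T_i$.

For (b), put
$$f(z)^2=\sum_j\big(|\Delta_j^\top\Lambda z|-\varepsilon^{-1/4}|\Delta_j|\big)_+^2.$$
The left-hand side of (b) is at most $2\sqrt\varepsilon\,nF^2+2\sum_if(\hat z_i)^2$. Fourth moments give $\mathrm Ef(z)^2\lesssim\sqrt\varepsilon F^2$. The function $f\ge0$ is convex and $C\|\Delta\|$-Lipschitz. Put
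$$T_i=\{f(\hat z_i)-\mathrm Ef(z)\}_+^2/\|\Delta\|^2.$$
Both $T_i$ and $e^{cT_i}$ are convex in $\hat z_i$. By (5) and Jensen's inequality, their expectations do not decrease if $\hat z_i$ is replaced with $z_i$. Concentration on the sphere now shows that (9) applies with $\eta\lesssim\sqrt\varepsilon F^2/\|\Delta\|^2$. Since $\|\Delta\|\le F$, this proves (b).

The first part of (c) follows from (4) and (9). For a unit vector $w$, Jensen's inequality shows that $w^\top\hat x_i$ is conditionally sub-Gaussian. Then (9) and a net of the unit sphere give the second part. ∎

The left-hand side of (a), and the square root of the supremum over $\mathcal M$ in (b), are seminorms in $\Delta$. The corresponding right-hand sides are norms. All $\Delta$ that arise from $\mathcal C$ lie in at most $e^p$ spaces of dimension at most $p+1$. In each space, the unit sphere of such a norm has a $\frac12$-net of at most $5^{p+1}$ points. Hence, with $u=Cp$, Lemma 3 holds for all these $\Delta$ simultaneously, outside an event of probability at most $e^{-p}$.

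*Proof of (i).* Under RATE($\varepsilon$), the sums of $\|\Delta_{\bar R_i}\|_F^2$ and of $F^2q_i/m$ over the clean records are at most $\varepsilon nF^2$. Moreover, $Y_i^2/d_i\lesssim|Y_i|$. By (c) and the Cauchy–Schwarz inequality, the last two terms of $b_i$ sum to at most $C(\sum_i|e_i|^2+n+u)$. Summing Lemma 2 therefore gives
$$|h'(t)-nK_t|\lesssim\varepsilon^{1/4}nF^2+F\sqrt{n(n+u)}+n+u+\omega nm+\sum_i|e_i|^2.\tag{10}$$

A stationary point has $h'(1)\le0$, and a minimizer has $\int_0^1h'(t)\,dt\le0$. In both cases $nF^2/(2\kappa^2)$ is at most a constant times the right-hand side of (10). For small $\varepsilon_0$, the first two terms can be absorbed by Young's inequality. Dividing by $nm$ and using (7) proves (i).

For later use, note that for one fixed $\Theta$, $\nu=\mu$ and $\omega=0$, (10) holds on RATE($\varepsilon$) for any $\varepsilon\le1$ and $u\ge1$, with exceptional probability $Ce^{-u}$.

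*Proof of (ii).* Now $e_i=0$ and $d_i\ge m/2$. We use three sharper bounds, each with exceptional probability $Ce^{-u}$:
$$\Big|\sum_iY_i\Big|\lesssim\frac{nFJ}{\sqrt m}+F\sqrt{nu}+u\|\Delta\|,\qquad\sum_i\frac{Y_i^2}m\lesssim\frac{nF^2}{\sqrt m}+u\|\Delta\|^2,\qquad\sum_iB_i\lesssim\frac nm+u.$$

The first is Bernstein's inequality combined with Theorems 1 and 2.

For the second, put $T_i=Y_i^2/(m\|\Delta\|^2)$. Since $F^2\le m\|\Delta\|^2$ and $|Y_i|\lesssim m\|\Delta\|$, we have $T_i\lesssim\min\{Y_i^2/F^2,|Y_i|/\|\Delta\|\}$. Also $\mathrm ET_i\lesssim F^2/(m\|\Delta\|^2)$, so (9) applies.

The third is (9) with $\mathrm EB_i\lesssim me^{-cm}\lesssim m^{-2}$, which follows from (4).

The net argument makes these bounds uniform with $u=Cp$. Summing Lemma 2 as before, we obtain
$$nF^2\lesssim(\varepsilon^{1/4}+m^{-1/2})nF^2+nFJ/\sqrt m+F\sqrt{np}+p+n/m.$$
This proves (ii) for large $m$. For bounded $m$ it is trivial.

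*Proof of Corollary 1.* We have $\mathrm E|Y_1|\lesssim F$, $\mathrm Ef(\hat z_1)^2\lesssim\sqrt{\varepsilon_0}F^2$ and $\mathrm EB_1\lesssim1$. Apply the ergodic theorem on a finite net for the Frobenius norm. Almost surely, for all large $n$, RATE($\varepsilon_0$) holds and so does (10) with $u=\omega=0$ and $e_i=0$, for all $\Theta$. Conclude as in (i). ∎

### A.4. Proof of Theorem 4

Fix $\Theta\in\mathcal C$, scaled as above. Put $e=\nu(\Theta)-\mu$ and $\eta^2=\varrho+\varepsilon^{1/4}L(\Theta)$. By assumption, $\eta$ is small. We show that
$$|e|\lesssim\eta V_*.\tag{11}$$

Let $(a,b)_i=a_{R_i}^\top\{(\Theta^{-1})_{R_i}\}^{-1}b_{R_i}$, with seminorm $\|\cdot\|_i$. For a clean record with $d_i\ge1$, put $y_i=X_i-\mu$ and $u_i=y_i/\|y_i\|_i$. Then
$$\|y_i-e\|_i-\|y_i\|_i+(e,u_i)_i=\|y_i-e\|_i-(y_i-e,u_i)_i\ge\frac{\|e\|_i^2-(e,u_i)_i^2}{2(\|y_i\|_i+\|e\|_i)}\ge0.$$
Multiply by $\sqrt{d_i}$, sum over the clean records, and use that $\nu(\Theta)$ is a minimizer:
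$$\sum_i\sqrt{d_i}\,\frac{\|e\|_i^2-(e,u_i)_i^2}{2(\|y_i\|_i+\|e\|_i)}\le\sum_i\sqrt{d_i}\,|(e,u_i)_i|+C\omega n\sqrt m\,|e|.\tag{12}$$

We have $(e,\hat x_i)_i=e^\top\Theta(\hat x_i+v_i)$, where $v_i$ is given by (8) with $t=1$ and zero shift. Since $\|\hat x_i\|_i^2\asymp\xi_i$,
$$d_i(e,u_i)_i^2\lesssim(e^\top\Theta\hat x_i)^2+|e|^2\big(|(\Delta\hat x_i)_{\bar R_i}|^2+B_i\big).$$
Lemma 3 yields
$$\sum_id_i(e,u_i)_i^2\lesssim nm\,\eta^2|e|^2.\tag{13}$$
So the right-hand side of (12) is $\lesssim n\sqrt m\,\eta|e|$.

On the left of (12), keep only the clean records with $V_i\le V_*$, $d_i\ge m/2$ and $B_i=0$. Their number is at least
$$n/2-\omega n-2\varepsilon n-2\sum_iB_i/m\ge n/4.$$
For these records $\|y_i\|_i\lesssim V_*$. By RATE($\varepsilon$), their terms $\|e\|_i^2$ sum to at least $c(1/4-\varepsilon)n|e|^2$. By (13), their terms $(e,u_i)_i^2$ sum to at most $Cn\eta^2|e|^2$.

The left-hand side of (12) is therefore at least $cn\sqrt m\,|e|^2/(V_*+|e|)$. Thus $|e|\lesssim\eta(V_*+|e|)$, and (11) follows.

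Together with Theorem 3(i), this gives
$$L(\Theta_{k+1})\le CA\varrho+CA\varepsilon^{1/4}L(\Theta_k)\le CA\varrho+L(\Theta_k)/2.$$
As $L(\Theta_0)\le\kappa^2$, we get $L(\Theta_k)\lesssim A\varrho$ for $k\ge\log_2m$, and also at fixed points. The bound for $\nu_k$ follows from (11). ∎

### A.5. Proof of Theorem 5

For $\Omega\in\mathcal S$ put $F=\|\Omega-\Sigma\|_F$ and $D(\Omega)=\ell(\Omega^{-1},\mu)-\ell(\Sigma^{-1},\mu)$. We first show that, if $F^2\ge C\lambda$,
$$\mathrm P\big(\mathcal A,\ D(\Omega)\le cnF^2\big)\le Ce^{-cnF^2}.\tag{14}$$
For RATE($\varepsilon_0$), use (7) and integrate (10) over $t$, with $u$ a small multiple of $nF^2$.

Consider POS($\delta$). Let $D_i$ be the $i$th term of $D(\Omega)$, let $s_i$ be the core of $\pi_i$, and put $\Phi(s)=\min_\tau\|\tau\Omega_s-\Sigma_s\|_F^2$. We claim that
$$\mathrm E(e^{-D_i/4}\mid\mathcal F_i)\le Cm^2e^{-c\Phi(s_i)}.\tag{15}$$

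Write $\varphi_{A,r}$ for the density of $N(0,A_r)$, and $x=\Lambda z_i$. On $\{R_i=r\}$,
$$e^{-D_i/2}=\frac{\varphi_{\hat\tau\Omega,r}(x_r)}{\varphi_{\Sigma,r}(x_r)},\qquad\hat\tau=\frac{x_r^\top\Omega_r^{-1}x_r}{x_r^\top\Sigma_r^{-1}x_r}\in[\kappa^{-2},\kappa^2].$$
Round $\hat\tau$ up to a geometric grid of ratio $1+1/m$, which has $O(m)$ points. This reduces the numerator by at most a factor of 2.

Suppose first that $x\sim N(0,\Sigma)$, with any MAR mechanism whose core contains $s$. Then
$$\mathrm Ee^{-D_i/4}\le\sqrt2\sum_\tau\sum_r\int\pi_r\,(\varphi_{\tau\Omega,r}\,\varphi_{\Sigma,r})^{1/2}\,dx_r.$$
The inner sum is the Hellinger affinity of two observed-data laws. Since $x_s$ is a function of the observed data, it is at most the affinity of $N(0,\tau\Omega_s)$ and $N(0,\Sigma_s)$. The latter equals $\prod_j\{2\sqrt{l_j}/(1+l_j)\}^{1/2}$, where the $l_j$ are the eigenvalues of $\tau\Sigma_s^{-1}\Omega_s$. They lie in a compact subset of $(0,\infty)$, so the product is at most $e^{-c\Phi(s)}$. Thus $\mathrm Ee^{-D_i/4}\lesssim me^{-c\Phi(s)}$.

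Return to the sphere. By (3), the patterns with $q\ge2$ contribute at most $C\sqrt m$ times the Gaussian bound. There are at most $m+1$ other patterns. For each of them that contains $s_i$, bound $\pi_{i,r}$ by one. For fixed $r$, the term $D_i$ depends only on the direction of $x$, so the Gaussian bound for the constant mechanism applies. This proves (15).

Next, put $\beta_j=\Sigma_{jj}/\Omega_{jj}$ and let $\bar\beta$ be their mean. For the minimizing $\tau$ in $\Phi(s)$ we have $\sum_{j\in s}(\beta_j-\tau)^2\lesssim\Phi(s)$. The rows of $\Omega$ have bounded norm, so
$$\sum_{j,l\in s}\Big\{(\beta_j\Omega_{jl}-\Sigma_{jl})^2+\frac{(\beta_j-\beta_l)^2}m\Big\}\lesssim\Phi(s).$$
Sum this over the cores. On POS($\delta$), using (7),
$$\sum_i\Phi(s_i)\gtrsim\delta n\,\|\bar\beta\Omega-\Sigma\|_F^2\gtrsim\delta nF^2.$$
By (15), $\mathrm E\exp\{-D(\Omega)/4+c\sum_i\Phi(s_i)\}\le(Cm^2)^n$. Markov's inequality now gives (14).

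Put $a^2=m\varrho_0+\lambda$. Some $\Omega^*\in\mathcal N$ lies within distance $2a$ of $\Sigma$. By (10) with $\varepsilon=1$ and $u=2na^2$, we have $D(\Omega^*)\le Cna^2$ except with probability $Ce^{-n}$.

The estimator $\tilde\Sigma$ identifies any point of $\mathcal N$ with probability at least $1/2$. The Kullback–Leibler divergence of $N(0,\Omega)$ from $N(0,\Sigma)$ is $\lesssim\|\Omega-\Sigma\|_F^2$. By Fano's inequality, at most $\exp\{C(n_0t^2+1)\}$ points of $\mathcal N$ lie within distance $t$ of $\Sigma$.

Sum (14) over the shells $2^jC_1a\le F<2^{j+1}C_1a$, $j\ge0$, with $C_1$ large and $n\ge Cn_0$. On $\mathcal A$, except with probability $Ce^{-n}$, every point of $\mathcal N$ with $F\ge C_1a$ has $D(\Omega)>D(\Omega^*)$. Hence $L(\hat\Theta)\le C_1^2a^2/m$. ∎

### A.6. Proof of Theorem 6

It suffices to obtain each of the two terms separately.

For the term $\min\{m/n,1\}$ we may assume that $m$ is large, and we use complete Gaussian data. A random choice yields $e^{cm^2}$ symmetric sign matrices $G$ with zero diagonal, $\|G\|\le3\sqrt m$ and pairwise squared Frobenius distances at least $cm^2$. Take $\Sigma=I+\eta G/\sqrt m$ with $\eta^2=c'\min\{m/n,1\}$ and $c'$ small. These matrices lie in $\mathcal C_\kappa$. The divergences between the samples are at most $Cc'm^2$, so Fano's inequality gives a loss of order $\eta^2$.

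For the term $1/m$, put $k=\lfloor m/2\rfloor$ and $h=\min\{\varepsilon/(8\sqrt m),\log\kappa\}$. Under hypothesis $a\in\{0,1\}$, let
$$Y=(Y_1,Y_2)\sim N\big(0,\operatorname{diag}(e^{ah}I_k,I_{m-k})\big),$$
and let $\varphi_a$ be the density of $Y_1$. The two shapes have squared distance at least $ch^2$ per variable.

Reveal $Y_2$ with probability $\min(\varphi_0,\varphi_1)(Y_1)/\varphi_a(Y_1)$. The complete records then have the same sub-probability law under both hypotheses. The incomplete records have spherical sub-probability laws of equal mass. By Pinsker's inequality, this mass is at most $h\sqrt k/2\le\varepsilon/16$.

Multiply each record by $e^\theta$, where $\theta$ is independent and uniform on $[0,M]$. For any $\eta>0$ and large $M$, the two laws of $(R,e^\theta Y_R)$ are then within $\eta$ in total variation.

This mechanism uses the unobserved $\theta$. We turn it into a fixed MAR mechanism by a hidden codebook, a device familiar from Robins and Ritov (1997). Fix $\theta_1,\dots,\theta_N\in[0,M]$ and put
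$$X=e^{KT+\theta_T}Y,$$
where $T$ is independent and uniform on $\{1,\dots,N\}$. This is a normal scale mixture with the same shape. Let $X^{(1)}$ be its first block and $\hat T$ the index nearest to $K^{-1}\log|X^{(1)}|$. Apply the rule above to $e^{-K\hat T-\theta_{\hat T}}X^{(1)}$. The response now depends only on the first block, which is always observed. For large $K$ we have $\hat T=T$ except with probability $\eta$, uniformly in the codebook.

Draw the $\theta_j$ independently and uniformly from $[0,M]$. Except with probability $n^2/N+n\eta$, the indices of the $n$ records are distinct and are decoded correctly. In that case each record has a fresh $\theta$. So the two mixtures of sample laws are within $3n\eta+2n^2/N$ in total variation. Choose $\eta\le\varepsilon/16$ and $N$ so that this is at most $1/4$.

Every test then has average error probability at least $3/8$. Hence, for some hypothesis and some codebook, $L(\hat\Theta)\ge ch^2$ with probability at least $3/8$. A record is incomplete with probability at most $\varepsilon/8$, so RATE($\varepsilon$) fails with probability at most $1/8$. ∎

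### A.7. Proof of Proposition 1

Otherwise there are stationary points $\Theta=t_m(I+\Delta_m)$, along a sequence $m\to\infty$, with $\operatorname{tr}\Delta_m=0$ and $\|\Delta_m\|_F^2=o(m)$. Since $\mathcal C_\kappa$ is a cone,
$$0=\operatorname{tr}\{\Gamma(\Theta)\Theta\}=\mathrm E\{w_d(\zeta)\zeta-d\}.\tag{16}$$
Stirling's formula gives $w_d(\zeta)=\{1+o(1)\}(\zeta/d)^{-\alpha}$. As $\alpha<1$, (16) keeps $t_m$ in a compact subset of $(0,\infty)$. We may assume that $t_m\to t$.

For each of the two patterns, $\zeta/d\to t\tau$ and $|\hat X-\langle X_R\rangle|^2/m\to0$ in probability. The threshold event coincides with $\{\tau=4\}$ with probability tending to one. Uniform integrability follows from $w_d(\zeta)|\hat X|^2/m\lesssim1+|X|^2/m$. Hence the traces of the two diagonal blocks of $\Gamma(\Theta)$, multiplied by $2t/m$, converge to
$$g_1=\mathrm E\{(t\tau)^{1-\alpha}-1\},\qquad g_2=\mathrm E\big[(1-\varepsilon1\{\tau=4\})\{(t\tau)^{1-\alpha}-1\}\big].$$

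In the limit, (16) becomes $g_1+g_2=0$. Stationarity with $\Theta'=\operatorname{diag}(\kappa I,I)$ and with $\Theta'=\operatorname{diag}(I,\kappa I)$ gives $\kappa g_1+g_2\ge0$ and $g_1+\kappa g_2\ge0$. So $g_1=g_2=0$. Now $g_1=g_2$ forces $4t=1$, and then $g_1=(4^{\alpha-1}-1)/2\ne0$. This is a contradiction. ∎
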